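# VC and Euclidean Dimensions of Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the VC dimension and the Euclidean dimension of the decision functions of a Bayesian network can differ, already for ten binary predictors, and that their difference can be exponential in the number of predictors. We also prove that their ratio never exceeds 6/5, improving the known factor 2. For every network with at least two sinks, and for every polytree, the two dimensions coincide and we give their exact value. The proofs rest on the additive decomposition of discrimination functions.

## 1 Introduction

The capacity of a Bayesian network classifier is usually measured by one of two numbers. The VC dimension controls the sample size needed for learning. The Euclidean dimension, or sign rank, is the least number of features with which a linear classifier can reproduce all the decisions of the network. The first is at most the second, and for general concept classes they can be far apart (Alon et al., 2016).

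Nakamura et al. (2005) began their study for Bayesian networks over binary variables. They bounded both dimensions below by the number of free parameters and above by a count of monomials, two bounds that agree up to a factor of 2. Yang and Wu (2009) found the exact values for complete and almost complete networks and for some extensions of these by one node. Yang and Wu (2012) treated networks without V-structures, whose decision functions were described by Varando et al. (2015). Li and Yang (2018) proved equality of the two dimensions for Markov networks and gave an upper bound for general Bayesian networks. The dimensions coincide in all the cases computed in these works, which leave open whether they coincide for every Bayesian network.

In this article we answer that question in the negative. Varando et al. (2018) showed that a conditional independence makes a second order difference of the discrimination function vanish. They used this to exclude XORs and to bound the number of decision functions. The same identity follows from the additive decomposition that we use to compute the discrimination functions that vanish on a given set, and to force the decision at points outside a sample.

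Section 2 fixes the notation. In Section 3.1 we give a criterion for shattering. In Section 3.2 we apply it to find both dimensions for all networks with several sinks (Theorem 1). Section 3.3 treats networks with one sink and proves the factor 6/5 for all networks (Corollary 1). Section 4 contains the counterexample (Theorem 3), and Section 5 lists the questions that remain.

## 2 Bayesian Network Classifiers

Let the predictor $X_i$, $i\in[n]$, take values in $\mathcal X_i=\{0,\dots,k_i-1\}$, where $k_i\ge2$. Write $\mathcal X_A=\prod_{i\in A}\mathcal X_i$ and $\mathcal X=\mathcal X_{[n]}$. Let $\mathcal F_A$ be the space of real functions on $\mathcal X$ that depend only on $\mathbf x_A$.

Let $\mathcal G$ be a directed acyclic graph on $[n]$. The parents of $i$ are $\operatorname{pa}(i)$, and its *family* is $\operatorname{fa}(i)=\operatorname{pa}(i)\cup\{i\}$. A *sink* is a node without children. A sink is *universal* if all other nodes are its parents. A *V-structure* is a pair of non-adjacent parents of a node.

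**Definition 1.** Let $\mathcal D_{\mathcal G}$ be the set of *discrimination functions* $\ln(p/q)$, where $p$ and $q$ are strictly positive distributions that factorize according to $\mathcal G$. With the convention $\operatorname{sign}(0)=+1$, put
$$\mathcal C_{\mathcal G}=\operatorname{sign}(\mathcal D_{\mathcal G}),\qquad \mathcal C^*_{\mathcal G}=\operatorname{sign}(\mathbb R+\mathcal D_{\mathcal G}).$$

The first class is that of Nakamura et al. (2005). The second allows unequal class probabilities, as in Bayesian augmented naive Bayes classifiers.

**Definition 2.** A class $\mathcal C$ of functions $\mathcal X\to\{-1,+1\}$ *shatters* $\Omega\subseteq\mathcal X$ if every labelling of $\Omega$ extends to a member of $\mathcal C$. Its *VC dimension* is the largest size of a shattered set. Its *Euclidean dimension* is the least dimension of a linear space $\mathcal E$ of real functions on $\mathcal X$ with $\mathcal C\subseteq\operatorname{sign}(\mathcal E)$.

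We denote these numbers by $\operatorname{VC}(\mathcal G)\le\operatorname{Edim}(\mathcal G)$. All our results hold for both classes of Definition 1. We prove lower bounds for $\mathcal C_{\mathcal G}$ and upper bounds for $\mathcal C^*_{\mathcal G}$, except in Lemma 4, whose proof applies to each class separately. Every member of $\mathcal C^*_{\mathcal G}$ is the sign of a nowhere zero function in $\mathbb R+\mathcal D_{\mathcal G}$, since we can add a small positive constant.

Call a vector *mixed* if it has a positive and a negative entry. Let $\mathcal M_i$ be the set of $g\in\mathcal F_{\operatorname{fa}(i)}$ such that, for every $\mathbf x_{\operatorname{pa}(i)}$, the vector $g(\mathbf x_{\operatorname{pa}(i)},\cdot)$ is mixed or zero. We call $g$ *strict* if all these vectors are mixed. Lemma 1 is an elementary normalization argument of the kind used by Varando et al. (2015).

**Lemma 1.** $\mathcal D_{\mathcal G}=\mathcal M_1+\dots+\mathcal M_n$.

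*Proof.* A discrimination function is a sum of log ratios of conditional probability vectors, which can be chosen independently. A vector $g$ is such a log ratio exactly when $\sum_vq_ve^{g_v}=1$ for some strictly positive probability vector $q$. This holds exactly when $g$ is mixed or zero. ∎

Thus $\mathbb R+\mathcal D_{\mathcal G}$ lies in the linear space $\mathcal L_{\mathcal G}=\sum_i\mathcal F_{\operatorname{fa}(i)}$. To describe this space, fix on each $\mathcal X_i$ a strictly positive distribution that gives mass $1/2$ to the value $0$. Let $\mathrm E_i$ be the corresponding average over $x_i$. For $J\subseteq[n]$ put
$$\mathcal H_J=\{h\in\mathcal F_J:\mathrm E_ih=0\text{ for all }i\in J\},\qquad \kappa(J)=\prod_{i\in J}(k_i-1).$$
The usual decomposition into interactions (Lauritzen, 1996) gives $\dim\mathcal H_J=\kappa(J)$ and $\mathcal F_A=\bigoplus_{J\subseteq A}\mathcal H_J$. The function $\eta_i=\mathbf 1[x_i=0]-\tfrac12$ belongs to $\mathcal H_{\{i\}}$.

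**Definition 3.** A *face* is a subset, possibly empty, of a family. A face $J$ is *headed* if $J\subseteq\operatorname{fa}(j)$ for some $j\in J$, called its *head*.

The space $\mathcal L_{\mathcal G}$ is the direct sum of the $\mathcal H_J$ over all faces. This gives the known upper bound (Nakamura et al., 2005; Li and Yang, 2018)
$$\operatorname{Edim}(\mathcal G)\le d(\mathcal G):=\dim\mathcal L_{\mathcal G}=\sum_{J\text{ face}}\kappa(J).\tag{1}$$

Following Varando et al. (2018), define the difference $\Delta_if(\mathbf x)=f(\mathbf x)-f(1,\mathbf x_{-i})$. If no family contains both $i$ and $j$, then
$$\Delta_i\Delta_jf\equiv0\qquad\text{for all }f\in\mathcal L_{\mathcal G},\tag{2}$$
because each summand of $f$ misses one of the two variables. A sink belongs to no family but its own. So, if $I$ is the set of sinks, every $f\in\mathcal L_{\mathcal G}$ satisfies
$$f(\mathbf x)=f(\mathbf 1_I,\mathbf x_{-I})+\sum_{j\in I}\Delta_jf(\mathbf x),\qquad \Delta_jf\in\mathcal F_{\operatorname{fa}(j)}.\tag{3}$$

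## 3 Dimensions of Networks with V-Structures

The set $\mathcal D_{\mathcal G}$ need not be linear, so a dimension count alone does not produce shattered sets. In this section we obtain them by perturbing discrimination functions with many zeros.

### 3.1 Interior Discrimination Functions

Call $f$ *interior* if $\mathcal D_{\mathcal G}$ contains a neighbourhood of $f$ in $\mathcal L_{\mathcal G}$. Lemma 2 gives a sufficient condition that involves only the sinks.

**Lemma 2.** Let $f=\sum_ig_i$ with $g_i\in\mathcal M_i$. If $g_j$ is strict for every sink $j$, then $f$ is interior.

*Proof.* Visit the nodes that are not sinks in reverse topological order. At node $i$ choose a child $j$, whose term is already strict. Replace $(g_i,g_j)$ by $(g_i+\varepsilon\eta_i,\ g_j-\varepsilon\eta_i)$. The sum is unchanged, and for small $\varepsilon>0$ both terms are strict.

At the end every term is strict. The strict functions form an open subset of $\mathcal F_{\operatorname{fa}(i)}$, and the sum map $\prod_i\mathcal F_{\operatorname{fa}(i)}\to\mathcal L_{\mathcal G}$ is linear and onto, hence open. The claim follows from Lemma 1. ∎

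**Lemma 3.** Let $\Xi\subseteq\mathcal X$ and $\mathcal K=\{f\in\mathcal L_{\mathcal G}:f=0\text{ on }\Xi\}$. If the interior functions are dense in a subspace $\mathcal K_0\subseteq\mathcal K$, then
$$\operatorname{VC}(\mathcal G)\ge d(\mathcal G)-\dim\mathcal K+\dim\mathcal K_0 .$$

*Proof.* Choose $\Omega_1\subseteq\Xi$ of size $d(\mathcal G)-\dim\mathcal K$ on which the functions of $\mathcal L_{\mathcal G}$ take arbitrary values. Choose $\Omega_0$ of size $\dim\mathcal K_0$ on which those of $\mathcal K_0$ take arbitrary values. Then $\Omega_0$ is disjoint from $\Xi$.

Fix a labelling of $\Omega_0\cup\Omega_1$. By density, some interior $f_0\in\mathcal K_0$ is nonzero with the prescribed signs on $\Omega_0$. Let $f_1\in\mathcal L_{\mathcal G}$ equal the labels on $\Omega_1$. For small $\varepsilon>0$, the function $f_0+\varepsilon f_1$ lies in $\mathcal D_{\mathcal G}$ and realizes the labelling. ∎

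### 3.2 Networks with Several Sinks

**Theorem 1.** If $\mathcal G$ has at least two sinks, then $\operatorname{VC}(\mathcal G)=\operatorname{Edim}(\mathcal G)=d(\mathcal G)$.

*Proof.* Let $\Xi$ be the set of points whose sink coordinates are all zero or all nonzero. We claim that
$$\mathcal K=\Big\{\sum_{j\in I}q_j\eta_j\ :\ q_j\in\mathcal F_{\operatorname{pa}(j)},\ \sum_{j\in I}q_j\equiv0\Big\}.$$
These functions vanish on $\Xi$, where the $\eta_j$ are equal. Conversely, let $f\in\mathcal K$ and use (3).

- Setting all sinks to $1$ shows that the first term of (3) vanishes.
- Moving a single sink $j$ to any nonzero value then shows that $\Delta_jf=q_j\mathbf 1[x_j=0]$ with $q_j\in\mathcal F_{\operatorname{pa}(j)}$.
- Setting all sinks to $0$ gives $\sum_jq_j\equiv0$, since no $q_j$ depends on a sink.

This proves the claim. The linear space of admissible tuples $(q_j)$ contains the constant tuple $(1,\dots,1,1-|I|)$. As $|I|\ge2$, the tuples of nowhere zero functions are dense in it. For such a tuple each $q_j\eta_j$ is strict, so the sum is interior by Lemma 2. Lemma 3 with $\mathcal K_0=\mathcal K$ and the bound (1) complete the proof. ∎

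**Example 1.** Take $k$ roots, one common child of all of them, and one isolated node, all binary. The network has $2^k+k+1$ free parameters, while both dimensions equal $2^{k+1}+1$.

### 3.3 Networks with One Sink

Suppose that $y$ is the only sink. For $z\notin\operatorname{fa}(y)$ let
$$\beta(z)=\sum\big\{\kappa(J)\ :\ J\subseteq\operatorname{pa}(y),\ J\cup\{z\}\text{ is a face that is not headed}\big\}.$$

**Theorem 2.** Let $\mathcal G$ have a single sink $y$, which is not universal. Then

(i) $\operatorname{VC}(\mathcal G)\ge d(\mathcal G)-\beta(z)$ for every $z\notin\operatorname{fa}(y)$;

(ii) $\operatorname{VC}(\mathcal G)\ge\frac56\,d(\mathcal G)$.

*Proof.* (i) Put $A=\operatorname{pa}(y)$ and $\Xi=\{\eta_y=\eta_z\}$. Let $f\in\mathcal K$, and write $f=h+\Delta_yf$ as in (3). Here $h$ does not depend on $x_y$, and $\Delta_yf$ does not depend on $x_z$. The points with $x_y\ne0$ and $x_z\ne0$ show that $h=0$ when $x_z\neq0$, and that $\Delta_yf=q\,\mathbf 1[x_y=0]$ with $q\in\mathcal F_A$. The points with $x_y=x_z=0$ then give $f=q(\eta_y-\eta_z)$.

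We always have $q\eta_y\in\mathcal L_{\mathcal G}$, and for $J\subseteq A$ multiplication by $\eta_z$ embeds $\mathcal H_J$ in $\mathcal H_{J\cup\{z\}}$. Hence $q\mapsto q(\eta_y-\eta_z)$ is an isomorphism from
$$\mathcal Q=\bigoplus\{\mathcal H_J:J\subseteq A,\ J\cup\{z\}\text{ a face}\}$$
onto $\mathcal K$. Let $\mathcal Q_0$ be the sum of the terms with $J\cup\{z\}$ headed, and let $\mathcal K_0$ be its image. Then $\dim\mathcal K-\dim\mathcal K_0=\beta(z)$.

For $q\in\mathcal Q_0$, group the components of $-q\eta_z$ by their heads. This writes $-q\eta_z=\sum_{j\ne y}g_j$ with $g_j\in\mathcal F_{\operatorname{fa}(j)}$ and $\mathrm E_jg_j=0$, so that $g_j\in\mathcal M_j$. The remaining term $q\eta_y$ is strict when $q$ is nowhere zero. Such $q$ are dense in $\mathcal Q_0$, because $\mathcal Q_0$ contains the constants. Lemmas 2 and 3 give (i).

(ii) Fix a topological order, and let $z$ be the last node outside $\operatorname{fa}(y)$. All children of $z$ lie in $A$. If $J$ is counted in $\beta(z)$, then $J\cup\{z\}\subseteq\operatorname{pa}(j)$ for some node $j$, and so $j\in A$. The set $J\cup\{j\}$ indexes a term of $\mathcal Q_0$, and $\kappa(J\cup\{j\})\ge\kappa(J)$. It determines $J$, since $j$ is its last element. Therefore $2\beta(z)\le\dim\mathcal Q$.

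The subsets of $\operatorname{fa}(y)$ contribute $k_y|\mathcal X_A|\ge2\dim\mathcal Q$ to $d(\mathcal G)$. The faces containing $z$ contribute at least $\dim\mathcal Q$ more. So $d(\mathcal G)\ge3\dim\mathcal Q\ge6\beta(z)$, and (i) applies. ∎

Universal sinks are handled by Lemma 4. For the graph with no nodes, $\mathcal X$ is a single point and $\mathcal D_{\mathcal G}=\{0\}$. Both dimensions are then $0$ for $\mathcal C_{\mathcal G}$ and $1$ for $\mathcal C^*_{\mathcal G}$.

**Lemma 4.** Let $\mathcal G'$, with sample space $\mathcal X'$, be obtained from $\mathcal G$ by deleting a universal sink $y$. Then
$$\operatorname{VC}(\mathcal G)=|\mathcal X|-|\mathcal X'|+\operatorname{VC}(\mathcal G'),\qquad \operatorname{Edim}(\mathcal G)\le|\mathcal X|-|\mathcal X'|+\operatorname{Edim}(\mathcal G').$$

*Proof.* A labelling $\phi$ of $\mathcal X$ is a decision function of $\mathcal G$ if and only if some decision function of $\mathcal G'$ agrees with it on every fibre $\{\mathbf x'\}\times\mathcal X_y$ where $\phi$ is constant. The condition is necessary because $g_y(\mathbf x',\cdot)$ has an entry $\le0$ and an entry $\ge0$. For sufficiency, let $g_y$ be zero on those fibres and a large multiple of $\phi$ on the others.

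A labelling of a proper subset of a fibre has a non-constant extension. So a set is shattered exactly when its complete fibres lie over a set shattered by $\mathcal G'$. This proves the equality.

For the inequality, enlarge an optimal space for $\mathcal G'$ by $\{g:\mathrm E_yg=0\}$. This space has dimension $|\mathcal X|-|\mathcal X'|$. It realizes, independently on each fibre, the zero vector and every non-constant sign pattern with arbitrarily large entries. ∎

**Corollary 1.** Every Bayesian network satisfies
$$\operatorname{VC}(\mathcal G)\le\operatorname{Edim}(\mathcal G)\le\tfrac65\operatorname{VC}(\mathcal G).$$

*Proof.* Delete universal sinks until none is left. For the remaining graph the claim is trivial or follows from Theorem 1, Theorem 2(ii) and (1). Lemma 4 carries it back to $\mathcal G$. ∎

**Corollary 2.** Let $\mathcal G$ be a polytree or a graph without V-structures. Let $\mathcal G'$, with sample space $\mathcal X'$, be what remains after repeatedly deleting universal sinks. Then $\operatorname{VC}(\mathcal G)=\operatorname{Edim}(\mathcal G)$. If $\mathcal G'$ is not empty, the common value is $|\mathcal X|-|\mathcal X'|+d(\mathcal G')$.

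*Proof.* By the preceding results, it suffices to check that $\beta(z)=0$ when $\mathcal G'$ has a single sink $y$. Without V-structures every nonempty face is complete, hence headed. In a polytree with a single sink every other node has exactly one child. So a face $J\cup\{z\}$ with $J\subseteq\operatorname{pa}(y)$ consists of $z$ and possibly its child, and is headed. ∎

The case without V-structures is that of Yang and Wu (2012).

Upper bounds below $d(\mathcal G)$ come from (2). Call a function $f(z,y)$ on $\{0,1\}^2$ *additive* if $f(0,0)+f(1,1)=f(0,1)+f(1,0)$. Its sign cannot be an XOR (Ling and Zhang, 2002; Varando et al., 2018), so additive functions shatter at most three points. Lemma 5 shows that any three points control either row of the square.

**Lemma 5.** Fix three points of $\{0,1\}^2$, a value $z\in\{0,1\}$ and a sign $\sigma$. The three points can be labelled so that every nowhere zero additive function with these signs has sign $\sigma$ at both $(z,0)$ and $(z,1)$.

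*Proof.* This is clear if both points are among the three. Otherwise the missing point is some $(z,y)$, and
$$f(z,y)=f(z,1-y)+f(1-z,y)-f(1-z,1-y).$$
Label the points on the right by $\sigma,\sigma,-\sigma$. ∎

**Example 2.** The constant in Theorem 2(ii) is optimal. Take binary roots $\mathbf W=(W_1,\dots,W_k)$ and $Z$, a binary node $U$ with parents $\mathbf W,Z$, and a binary node $Y$ with parents $\mathbf W,U$. Then $d(\mathcal G)=6\cdot2^k$.

By (2), a shattered set has at most three points over each $(w,u)$. Suppose that it has six points over $w$. By Lemma 5 we can force either sign on all the points over $w$ with $z=0$. By Lemma 1 this forces the same sign on the sum of the constant and the root terms at $z=0$, which is an affine function of $w$. So there are at most $k+1$ such $w$, and $\operatorname{VC}(\mathcal G)\le5\cdot2^k+k+1$.

## 4 A Network with Different Dimensions

### 4.1 The Network

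Let $\mathcal G_1$ be the following network, where $\mathbf W=(W_0,W_1,W_2)$.

| Node | $W_0$ | $W_1$ | $W_2$ | $S$ | $Z$ | $U$ | $Y$ |
|---|---|---|---|---|---|---|---|
| Number of values | 4 | 4 | 4 | 2 | 2 | 2 | 2 |
| Parents | none | $W_0$ | $W_0$ | $\mathbf W$ | $S$ | $\mathbf W,S,Z$ | $\mathbf W,S,U$ |

By Lemma 1, every function in $\mathbb R+\mathcal D_{\mathcal G_1}$ has the form
$$f=\ell(w)+g_S(w,s)+g_Z(s,z)+g_U(w,s,z,u)+g_Y(w,s,u,y).\tag{4}$$
Here $\ell$ belongs to $\mathcal L_W=\mathcal F_{\{W_0,W_1\}}+\mathcal F_{\{W_0,W_2\}}$, and each $g$ is mixed or zero in its last argument.

Conversely, a function (4) lies in $\mathcal D_{\mathcal G_1}$ whenever $\ell$ takes a positive and a negative value. Indeed, $\Psi(t)=\sum_we^{t\ell(w)}$ then tends to infinity as $t\to\pm\infty$, so $\Psi(t+1)=\Psi(t)$ for some $t$. The distributions proportional to $e^{(t+1)\ell}$ and $e^{t\ell}$ make $W_1$ and $W_2$ independent given $W_0$, and their log ratio is $\ell$.

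A *square* is a set of four points with the same $(w,s,u)$. By (2), $f$ is additive on every square.

We identify the 64 values of $\mathbf W$ with the edges of four disjoint copies of $K_{4,4}$. The edge $w$ lies in copy $w_0$ and joins the left vertex $w_1$ to the right vertex $w_2$. The functions in $\mathcal L_W$ are then those of the form $\ell(w)=\alpha(\text{left end})-\alpha(\text{right end})$, where $\alpha$ is a function on the vertices.

**Definition 4.** Two disjoint sets of edges $P,N$ are *linked* if some cycle alternates between $P$ and $N$. A *double link* consists of four pairwise disjoint sets $P_0,P_1,N_0,N_1$ such that $P_i$ and $N_j$ are linked for all $i,j$.

Along an alternating cycle, every $\ell\in\mathcal L_W$ has the same mean on the edges of $P$ as on those of $N$. If $P$ and $N$ are not linked, then some $\ell\in\mathcal L_W$ is positive on $P$ and negative on $N$. To see this, direct $P$ from left to right and $N$ from right to left. There is no directed cycle, so $\alpha$ can be chosen strictly decreasing along the arcs.

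### 4.2 Shattered Sets

A shattered set has at most three points in each square, hence at most twelve points over each edge $w$. Lemma 6 restricts the edges where twelve is attained.

**Lemma 6.** Let $\Omega$ be shattered by $\mathcal C^*_{\mathcal G_1}$, and let $T$ be the set of edges over which $\Omega$ has twelve points. Then $T$ contains no double link.

*Proof.* Suppose that it contains one. Apply Lemma 5 in each square over its edges. This gives a function (4) such that, for all $s,u,y$,
$$f(w,s,i,u,y)>0\ \text{ if }w\in P_i,\qquad f(w,s,j\oplus s,u,y)<0\ \text{ if }w\in N_j,$$
where $\oplus$ is addition modulo 2. Put $a_i=\max_sg_Z(s,i)$ and $b_j=\min_sg_Z(s,j\oplus s)$.

For $w\in P_i$, choose in turn $s,u,y$ so that the terms $g_S,g_U,g_Y$ are $\le0$. This gives $\ell(w)>-a_i$. In the same way $\ell(w)<-b_j$ for $w\in N_j$. Since $P_i$ and $N_j$ are linked, $b_j<a_i$ for all $i,j$. Choose $\theta$ with $\max_jb_j<\theta<\min_ia_i$.

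In the $2\times2$ matrix $g_Z(s,z)$, each column has an entry above $\theta$, and each of the two diagonals has an entry below $\theta$. Pick an entry above $\theta$ in each column. These two entries cannot form a diagonal, so they form a row. The other row then lies below $\theta$. As each row is mixed or zero, the first row gives $\theta<0$ and the second gives $\theta>0$, a contradiction. ∎

**Lemma 7.** Every set $T$ of at least 37 edges contains a double link.

*Proof.* Let $T_r$ be the part of $T$ in copy $r$. Assign it a level $\nu_r$ as follows.

| Size of $T_r$ | at most 7 | 8, 9 | 10 to 13 | 14, 15 | 16 |
|---|---|---|---|---|---|
| Level $\nu_r$ | 0 | 1 | 2 | 3 | 4 |

At levels 1, 3 and 4, the set $T_r$ contains $\nu_r$ edge-disjoint cycles. For level 1, eight edges on eight vertices contain a cycle. For levels 3 and 4, splitting each side of $K_{4,4}$ into two pairs divides its edges into four 4-cycles. The splitting can be chosen so that any two given edges lie in the same 4-cycle.

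At level 2, the set $T_r$ contains two cycles with at most one common edge. Indeed, it has a subgraph with cycle rank 3, at most 10 edges, and no bridges or isolated vertices. If this subgraph is not 2-connected, two of its blocks give edge-disjoint cycles. Otherwise we use that it is planar, by Kuratowski's theorem, since $K_{3,3}$ and $K_5$ have cycle ranks 4 and 6. A plane drawing has four regions, each bounded by a cycle, and each edge is shared by exactly one of the six pairs of regions. Since $10<12$, some pair shares at most one edge.

If $\sum_r\nu_r\le3$, then $|T|\le28+\max\{2+2+2,\ 2+6,\ 8\}=36$. So $\sum_r\nu_r\ge4$. Taking the pairs from copies of level 2 first, we find four cycles $\gamma_{00},\gamma_{01},\gamma_{10},\gamma_{11}$ that are edge-disjoint, except that $\gamma_{i0}$ and $\gamma_{i1}$ may share one edge.

Give alternating signs to the edges of each cycle, with the shared edges positive. Let $P_i$ be the set of positive edges of $\gamma_{i0}\cup\gamma_{i1}$, and $N_j$ the set of negative edges of $\gamma_{0j}\cup\gamma_{1j}$. These sets form a double link. ∎

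Lemmas 6 and 7 give
$$\operatorname{VC}(\mathcal G_1)\le11\cdot64+36=740.\tag{5}$$

### 4.3 Linear Representations

Let $\mathcal B$ be the set of the 768 points with $(z,y)\ne(1,1)$. For an edge $w$, let $\mathbf p_w\in\mathcal B$ be the point over $w$ with $s=z=u=0$ and $y=1$. For $\mu:\mathcal B\to\mathbb R$ write $\bar\mu(w)=\mu(\mathbf p_w)$. We say that $\bar\mu$ *carries* a double link if it is positive on $P_0\cup P_1$ and negative on $N_0\cup N_1$. Lemma 8 is a converse to Lemma 6.

**Lemma 8.** Suppose that $\bar\mu$ vanishes on at least two edges and carries no double link. Then some $f\in\mathcal D_{\mathcal G_1}$ satisfies $f\mu>0$ on the support of $\mu$.

*Proof.* Extend the signs of $\mu$ on its support to a labelling of $\mathcal B$. When $\bar\mu(w)=0$, choose the label of $\mathbf p_w$ opposite to that of the corresponding point with $u=1$.

Each square makes a *request* $(\sigma,\zeta)$. The sign $\sigma$ is the label of its point $(z,y)=(0,1)$. We put $\zeta=0$ if $(0,0)$ has the same label, and $\zeta=1$ otherwise. A pair $(w,s)$ is *active* if its two squares make the same request, which we denote by $(\sigma_{ws},\zeta_{ws})$. An edge $w$ is *active* if both its pairs are active with the same sign $\sigma_w$. In that case $\bar\mu(w)$ is nonzero and has sign $\sigma_w$.

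We choose the terms of (4) in four steps. In each step $K>0$ is large and $\varepsilon>0$ is small, depending on the earlier choices.

*Step 1: the terms $\ell$ and $g_Z$.* Put
$$P_i=\{w\text{ active}:\sigma_w=+1,\ \zeta_{w0}=i\},\qquad N_j=\{w\text{ active}:\sigma_w=-1,\ \zeta_{w1}=j\}.$$
By hypothesis, some $P_i$ and $N_j$ are not linked. If either set is empty, add to it one edge where $\bar\mu$ vanishes, using different edges if both are empty. The sets remain unlinked, because an alternating cycle uses at least two edges of each. Choose $\ell\in\mathcal L_W$ positive on the first set and negative on the second. It takes both signs. Set
$$g_Z(0,i)=-\varepsilon,\quad g_Z(0,1-i)=K,\quad g_Z(1,j)=\varepsilon,\quad g_Z(1,1-j)=-K.$$
Every active edge $w$ now satisfies
$$\sigma_w\big(\ell(w)+g_Z(s,\zeta_{ws})\big)>0\tag{6}$$
for some $s$, namely $s=0$ if $\sigma_w=+1$ and $s=1$ if $\sigma_w=-1$.

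*Step 2: the term $g_S$.* We arrange that $F=\ell+g_Z+g_S$ satisfies
$$\sigma_{ws}F(w,s,\zeta_{ws})>0\quad\text{for every active pair }(w,s).\tag{7}$$
If $w$ is active, take $s$ as in (6), and set $g_S(w,s)=-\sigma_w\varepsilon$ and $g_S(w,1-s)=\sigma_wK$. Otherwise $w$ has at most one active pair, or two with opposite signs. Then one of the choices $g_S(w,\cdot)=\pm(K,-K)$ works.

*Step 3: the term $g_U$.* Fix $(w,s)$ and omit it from the notation. Let $(\sigma_u,\zeta_u)$, $u=0,1$, be its two requests. We arrange that $G_u(z)=F(z)+g_U(z,u)$ satisfies
$$\sigma_uG_u(\zeta_u)>\max\{0,\ \sigma_uG_u(1-\zeta_u)\},\qquad u=0,1.\tag{8}$$

- If $\zeta_0\ne\zeta_1$, set $g_U(\zeta_u,u)=\sigma_uK$ and $g_U(\zeta_u,1-u)=-\sigma_u$.
- If $\zeta_0=\zeta_1=\zeta$ and $\sigma_0\ne\sigma_1$, set $g_U(\zeta,u)=\sigma_uK$ and $g_U(1-\zeta,\cdot)=0$.
- If both requests equal $(\sigma,\zeta)$, set $g_U(\zeta,\cdot)=\sigma\cdot(K,-\varepsilon)$ and $g_U(1-\zeta,\cdot)=\sigma\cdot(\varepsilon,-K)$. Here (8) for $u=1$ follows from (7).

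In each case $g_U(z,\cdot)$ is mixed or zero for both values of $z$.

*Step 4: the term $g_Y$.* Fix a square and omit $u$. Changing all signs if necessary, assume that $\sigma=+1$. By (8) there is a $\theta$ with $\max\{0,G(1-\zeta)\}<\theta<G(\zeta)$. The following mixed vectors give $G(z)+g_Y(y)$ the required strict signs.

| Labels at $(0,0),(0,1),(1,0)$ | $\zeta$ | $(g_Y(0),g_Y(1))$ |
|---|---|---|
| $+,+,+$ | 0 | $(K,-\varepsilon)$ |
| $+,+,-$ | 0 | $(-\theta,K)$ |
| $-,+,+$ | 1 | $(-\theta,K)$ |
| $-,+,-$ | 1 | $(-K,K)$ |

The resulting function has the form (4) with $\ell$ taking both signs, so it lies in $\mathcal D_{\mathcal G_1}$. ∎

View a real $3\times3$ matrix as a function on the edges of $K_{3,3}$. Let $\mathcal O$ be the open set of matrices having two cycles, each with alternately positive and negative edges, that share no negative edge.

**Lemma 9.** The sets $\mathcal O$ and $-\mathcal O$ are disjoint.

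*Proof.* Take a matrix in $\mathcal O$ with its two cycles. A vertex on both cycles meets two negative edges, so its third edge is positive and lies on both cycles. There are three cases.

- If the cycles have lengths 4 and 6, both positive edges of the 4-cycle lie on the hexagon. The hexagon joins them by a negative edge, which also lies on the 4-cycle. This is excluded.
- If both are hexagons, they share a positive perfect matching, and the other six edges are negative.
- If both are 4-cycles, they share a vertex and hence a positive edge. They share no further vertex, for otherwise they would coincide.

So, after permuting rows and columns, the matrix has the sign pattern
$$\begin{pmatrix}+&-&*\\-&+&-\\ *&-&+\end{pmatrix}.$$
It has a positive entry whose row and column are otherwise negative. Hence every matrix in $-\mathcal O$ has a negative entry whose row and column are otherwise positive. The displayed pattern has no such entry, whatever the values of the starred entries. ∎

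The last ingredient is the Borsuk–Ulam theorem: every continuous odd map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ has a zero (Matoušek, 2003). Its use for lower bounds on sign rank is not new; see Chornomaz et al. (2025) and Frick et al. (2026).

**Theorem 3.** For every $n\ge10$ there is a Bayesian network $\mathcal G$ over $n$ binary predictors with
$$\operatorname{VC}(\mathcal G)\le740\cdot2^{n-10}\qquad\text{and}\qquad\operatorname{Edim}(\mathcal G)\ge741\cdot2^{n-10}.$$

*Proof.* Let $m=2^{n-10}$. For $m>1$, obtain $\mathcal G_m$ from $\mathcal G_1$ by adding a root $V$ with $m$ values as a parent of all seven nodes. A node with $2^t$ values can be replaced by a complete acyclic graph on $t$ binary nodes, each inheriting its parents and children. This does not change the set of distributions. It turns $\mathcal G_m$ into a network on $n$ binary nodes, so it suffices to treat $\mathcal G_m$.

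For each value of $V$, a member of $\mathcal C^*_{\mathcal G_m}$ restricts to a member of $\mathcal C^*_{\mathcal G_1}$. Hence (5) gives $\operatorname{VC}(\mathcal G_m)\le740m$. Conversely, by Lemma 1, any $m$ functions in $\mathcal D_{\mathcal G_1}$ are the restrictions of one function in $\mathcal D_{\mathcal G_m}$.

Choose a set $T^*$ of 40 edges as follows. In each of the first three copies of $K_{4,4}$, take a $K_{3,3}$ and attach each of the two remaining vertices to it by one edge. In the fourth copy take a spanning tree. Every cycle of $T^*$ lies in one of the three copies of $K_{3,3}$. The set
$$\mathcal B^*=\mathcal B\setminus\{\mathbf p_w:w\notin T^*\}$$
has $768-24=744$ points.

Suppose that $\mathcal C_{\mathcal G_m}\subseteq\operatorname{sign}(\mathcal E)$ with $\dim\mathcal E<741m$. Let $\Lambda$ be the space of functions $\mu=(\mu_1,\dots,\mu_m)$, supported on the $m$ copies of $\mathcal B^*$, such that
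$$\sum_{\mathbf x}\mu(\mathbf x)h(\mathbf x)=0\qquad\text{for all }h\in\mathcal E.$$
Then $\dim\Lambda\ge3m+1$. For a $3\times3$ matrix $M$ put
$$\psi(M)=\operatorname{dist}(M,\mathcal O^c)-\operatorname{dist}(-M,\mathcal O^c).$$
This function is continuous and odd. By Lemma 9 it is positive on $\mathcal O$ and negative on $-\mathcal O$.

Restricting each $\bar\mu_v$ to the three copies of $K_{3,3}$ gives $3m$ matrices that depend linearly on $\mu$. By the Borsuk–Ulam theorem there is a nonzero $\mu\in\Lambda$ such that $\psi$ vanishes at all of them. None of these matrices lies in $\mathcal O\cup-\mathcal O$.

Suppose that some $\bar\mu_v$ carried a double link. For each $(i,j)$ choose a cycle that alternates between $P_i$ and $N_j$. Two of these four cycles lie in the same $K_{3,3}$. If their indices $j$ differ, they share no negative edge and the matrix lies in $\mathcal O$. Otherwise their indices $i$ differ and the matrix lies in $-\mathcal O$. Both cases are excluded.

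Thus Lemma 8 applies to every $\mu_v$, and it gives $f\in\mathcal D_{\mathcal G_m}$ with $f\mu>0$ on the support of $\mu$. Replacing $(\mu,f)$ by $(-\mu,-f)$ if necessary, we may assume that $\mu$ takes a negative value. Take $h\in\mathcal E$ with $\operatorname{sign}(h)=\operatorname{sign}(f)$. Then $\mu h\ge0$ everywhere, with strict inequality where $\mu<0$. This contradicts $\mu\in\Lambda$. ∎

## 5 Conclusions and Future Work

We have shown that the VC dimension and the Euclidean dimension of a Bayesian network need not be equal, even over binary predictors. Their ratio is always at most $6/5$. They are equal, and given by an explicit sum over faces, whenever the network has at least two sinks.

Two questions remain. The supremum of $\operatorname{Edim}/\operatorname{VC}$ over all networks lies between $741/740$ and $6/5$, and we do not know its value. We also have no general formula for networks with a single non-universal sink in which $\beta(z)>0$ for every $z$. Lemmas 6 and 8 indicate that such a formula would have to account for extremal problems about packings of cycles.
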